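# Computational Complexity of Euclidean k-Median and k-Means with Few Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean $k$-median and $k$-means problems when the number of centers is small and the dimension is unrestricted. We first prove that $k$-median is NP-hard already for $k=2$, by padding the incidence vectors of a graph with large coordinates. We then determine the cost of approximating either objective within a factor $1+\epsilon$. Under the Gap Exponential Time Hypothesis, there is an absolute constant $c>0$ such that, for every fixed $k\ge2$, no algorithm runs in time $k^{ck/\epsilon}$ times a polynomial. Conversely, we give a randomized algorithm that runs in time $k^{O(k/\epsilon)}$ times a polynomial. Under this hypothesis the optimal exponent is therefore $\Theta(k\log k/\epsilon)$ for both problems.

## I. Introduction

The search for a point with the smallest total distance to given points goes back to Fermat and Torricelli, and was later taken up by Weber and Weiszfeld [1]. With $k$ centers instead of one it becomes the *$k$-median* problem of location theory. With squared distances it becomes the *$k$-means* problem of quantizer design [2]. A single center is easy to compute in any dimension: the mean has a closed form, and the median can be approximated to high accuracy in nearly linear time [3].

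When $k$ is part of the input, both problems are NP-hard in the plane [4], [5] and hard to approximate in high dimension [6], [7]. For $k$-means, two centers already give NP-hardness [8]–[10]. This is sometimes stated for both objectives, for example in [11]. However, the two-center proofs that we know rely on the closed form of the mean, and we are not aware of a proof for Euclidean $k$-median with any fixed $k$.

For small $k$, many approximation schemes have been proposed; see, e.g., [12]–[16]. The scheme of [13] handles both objectives with an exponential factor $2^{(k/\epsilon)^{O(1)}}$. The smallest factor known to us, obtained for $k$-means, is of the form $(k/\epsilon)^{O(k/\epsilon)}$ [14], [16]. The hardness results above do not show that $k$ and $1/\epsilon$ must multiply in the exponent. For instance, they allow a factor $f(k)2^{O(1/\epsilon)}$. A lower bound of $2^{\tilde\Omega(k/\sqrt\epsilon)}$ is proved in [16], but only for the size of a list of solutions that must serve every clustering. The nearly tight bounds of [11] concern low dimension and unrestricted $k$.

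Our starting point is the proof by Razaviyayn, Tseng and Luo [17] that dictionary learning with two atoms is NP-hard. They take the encoding of densest cut as 2-means from [8] and append one very large coordinate to the data. Their objective then agrees with the 2-means objective up to an error smaller than the gap between cuts. A common coordinate has no effect on $k$-median, since the centers can copy it. We show that the idea works when each point is replicated and each replica receives large coordinates of its own. Moreover, the linearization error is proportional to the *saving* achieved by clustering, rather than to the total cost. Padding of constant size is therefore enough to transfer sharp running time bounds.

In this paper, we use this padding to prove that 2-median is NP-hard. We then construct instances in which each choice of a cluster encodes $\Omega(\log k)$ Boolean variables, which gives the lower bound $k^{\Omega(k/\epsilon)}$ for both objectives. Finally, we give a matching algorithm, whose exponent has no factor $\log(1/\epsilon)$.

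## II. Problem Statement

Given a multiset $Y=\{y_1,\dots,y_N\}\subset\mathbb Q^d$ and an integer $k\ge2$, consider

$$\mathrm{OPT}_z(Y)=\min_{c_1,\dots,c_k\in\mathbb R^d}\ \sum_{i=1}^N\min_j\|y_i-c_j\|^z. \tag{1}$$

The case $z=1$ is $k$-median and the case $z=2$ is $k$-means. We write $\langle Y\rangle$ for the bit length of the input. Logarithms are in base two.

The *gain* of a multiset $X=\{x_1,\dots,x_P\}$ is

$$\Gamma(X)=\max\ \sum_C\frac1{|C|}\Big\|\sum_{x\in C}x\Big\|^2,$$

where the maximum is over partitions of $X$ into at most $k$ nonempty clusters $C$. Put $h_i(c)=\|c\|^2-2\langle x_i,c\rangle$. Since the best $k$-means center of a cluster is its mean,

$$\mathrm{OPT}_2(X)=\sum_i\|x_i\|^2-\Gamma(X),\qquad \min_{c_1,\dots,c_k}\sum_i\min_jh_i(c_j)=-\Gamma(X). \tag{2}$$

The Gap Exponential Time Hypothesis (Gap-ETH) [18], [19] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $\delta_0,\eta_0>0$, no randomized algorithm running in time $O(2^{\eta_0n})$ distinguishes satisfiable formulas from those in which every assignment violates a $\delta_0$ fraction of the clauses.

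## III. Complexity Analysis

Our lower bounds apply even to algorithms that only return a number between $\mathrm{OPT}_z$ and $(1+\epsilon)\mathrm{OPT}_z$.

**Theorem 1.** *For every fixed $k\ge2$, Euclidean $k$-median is NP-hard. Unless $P=NP$, it has no $(1+\epsilon)$-approximation running in time polynomial in $\langle Y\rangle$ and $1/\epsilon$. For $k=2$, this holds for points in $\{-1,0,1\}^d$.*

**Theorem 2.** *Assume Gap-ETH. There is an absolute constant $c>0$ such that, for $z\in\{1,2\}$ and every fixed $k\ge2$, no randomized algorithm approximates (1) within $1+\epsilon$ in time $k^{ck/\epsilon}\langle Y\rangle^{O(1)}$ for all $\epsilon\in(0,1)$.*

**Proof of Theorems 1 and 2.** We reduce from the following problem.

**Gap Max-Cut Problem:** We are given a graph $\mathcal G=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$, and an integer $0\le K\le|E|$. Let $\mathrm{mc}$ be the size of its maximum cut. Distinguish *yes* instances, where $\mathrm{mc}\ge K$, from *no* instances, where $\mathrm{mc}\le K-\delta n$.

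For a suitable integer $\Delta$ and rational $\delta\in(0,1]$, this problem is NP-hard. Under Gap-ETH it also has no randomized $O(2^{\eta n})$-time algorithm, for some $\eta>0$. Both facts follow from the linear-size gap-preserving reductions of [20], applied to the PCP theorem [21] and to Gap-ETH, respectively. We may assume that $n$ is large in terms of $k$. A constant is called *absolute* if it depends only on $\Delta,\delta,\eta$.

A *gain encoding* for $k$ is a polynomial-time map from $(\mathcal G,K)$ to a multiset $X$ of $P$ rational points and two rational numbers $\tau,g$. For an absolute integer $C_0\ge1$, it must satisfy

$$P\le C_0n,\qquad \max_{x\in X}\|x\|\le C_0,\qquad \tau\le C_0g,\qquad g\ge\frac{k\log k}{C_0}, \tag{3}$$

$$\Gamma(X)\ge\tau\ \text{ on yes instances},\qquad \Gamma(X)\le\tau-g\ \text{ on no instances}. \tag{4}$$

**Claim 1:** For $k=2$, there is a deterministic gain encoding whose points have entries in $\{-1,0,1\}$.

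**Claim 2:** There is an absolute constant $k_0$ such that every $k\ge k_0$ has a randomized gain encoding, for which (4) holds with probability $1-o(1)$ as $n\to\infty$.

To pass from means to medians, suppose that $\|x_i\|\le R$ for all $i$, and fix integers $M>3R$ and $T\ge1$. Choose a rational vector $p_i$ with $\|p_i\|^2=M^2-\|x_i\|^2$. This can be done in polynomial time: a positive rational $a/b$ equals $ab/b^2$, and each power of two in the binary expansion of $ab$ is a sum of at most two squares. If $x_i$ is integral and $M$ is constant, we take $p_i$ to be an all-ones vector.

Let $\hat X$ consist of the $PT$ points

$$\hat x_{it}=(x_i,0,\dots,0,p_i,0,\dots,0),\qquad 1\le i\le P,\quad 1\le t\le T,$$

where each pair $(i,t)$ has its own block of coordinates for $p_i$. Every point of $\hat X$ has norm $M$.

**Claim 3:** With $\gamma=9R^2/M^2$,

$$\Gamma(X)\ \le\ 2M\Big(PM-\frac{\mathrm{OPT}_1(\hat X)}T\Big)\ \le\ \frac{\Gamma(X)}{1-\gamma}+\frac{2kM^2}T. \tag{5}$$

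The three claims are proved in Part I of the appendix.

Suppose first that $k=2$ or $k\ge k_0$, and let $X$ be given by the gain encoding. By (2)–(4), $\mathrm{OPT}_2(X)=O(n)$, and its values on yes and no instances lie on opposite sides of a known interval of length $g$.

For $z=1$, take $R=C_0$. Choose absolute constants $M$ and $T$ with $\gamma\le1/(8C_0)$ and $T\ge8C_0M^2$. The middle term of (5) is at least $\tau$ on yes instances. On no instances it is at most

$$\tau-g+2\gamma\tau+\frac k{4C_0}\le\tau-\frac g2.$$

Hence the values of $\mathrm{OPT}_1(\hat X)$ in the two cases are separated by $Tg/(4M)$. Placing all centers at the origin shows that $\mathrm{OPT}_1(\hat X)\le TPM=O(n)$.

For both objectives, a $(1+\epsilon)$-approximation therefore decides Gap Max-Cut when

$$\epsilon=\frac{c_1k\lfloor\log k\rfloor}{n},$$

where $c_1>0$ is absolute. For this $\epsilon$ we have $k^{ck/\epsilon}\le2^{2cn/c_1}$. This proves Theorem 2 for these values of $k$, with any $c<\eta c_1/2$. For $k=2$ the reduction is deterministic, so it also proves Theorem 1 in that case.

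Finally, the two-center instance can be used for any $k>2$. Let $U$ be an upper bound on its optimum. Add $k-2$ points at distance more than $2U+2$ from each other and from the instance. A cluster containing a new point and any other point costs more than $U$, so the new $k$-center optimum equals the old two-center optimum. This completes Theorem 1. It also proves Theorem 2 for $2<k<k_0$, after $c$ is divided by $k_0\log k_0$. ∎

**Remark 1.** Since $c$ does not depend on $k$, Theorem 2 excludes the running time $f(k)\,k^{ck/\epsilon}\langle Y\rangle^{f(k)}$ for every function $f$. In particular, the exponent cannot be lowered to $O(k/\epsilon)$. The theorem concerns small $\epsilon$ for each $k$. It does not determine the best dependence on $k$ when $\epsilon$ is held fixed.

## IV. Algorithm

We first reduce the number of points, using the following result of Huang and Vishnoi [22]. For $z\in\{1,2\}$, a randomized algorithm running in time polynomial in $\langle Y\rangle$, $k$ and $1/\epsilon$ returns $m=(k/\epsilon)^{O(1)}$ points with positive weights. With probability at least $0.9$, their weighted cost is within a factor $1\pm\epsilon$ of the original cost for every set of $k$ centers in $\mathbb R^d$. Such a weighted set is called a *coreset*. Its weights may be rounded to rationals.

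Algorithm 1 lists candidate centers and tries all $k$-tuples. It builds on three known tools: approximating a mean by a sample average [23], sampling by distance from known centers [15], [16], and Weiszfeld's quadratic upper bound for a sum of distances [1]. We write each point as a known center plus a residual, and estimate the two parts of a cluster center separately. A pool of $O(k/\epsilon)$ sampled residuals then suffices. Choosing $O(1/\epsilon)$ members of this pool gives only $k^{O(1/\epsilon)}$ possibilities.

---

**Algorithm 1** Approximation scheme for (1), with $\epsilon\le1/2$ and $t=\lceil1/\epsilon\rceil$

1. Replace $Y$ by a coreset $y_1,\dots,y_m$ with weights $\omega_1,\dots,\omega_m$.
2. By enumeration, find a cheapest set $S$ of at most $k$ coreset points. Let $D$ be its cost. If $D=0$, return $S$.
3. Let $\mathcal S$ be the set of powers of two $s$ such that $\frac1{2kmt^2}\le s\,(\omega_i/D)^{1/z}\le2$ for some $i$.
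4. For each coreset point $y$, make $\lceil\log(10k)\rceil$ independent passes of the following steps.
   - Let $a_i$ be a point of $S\cup\{y\}$ nearest to $y_i$. Write $y_i-a_i=\nu_iu_i$, where $\nu_i$ is a power of two and $\frac12<\|u_i\|\le1$. If $y_i=a_i$, put $\nu_i=0$ and $u_i=0$.
   - Draw $i_1,\dots,i_{kt}$ independently, choosing $i$ with probability $\pi_i=\omega_i\nu_i^z/(4D)$. Give the remaining probability to a dummy index with $u=0$.
   - Add to the list $\mathcal L$ every point $a+s\sum_{j=1}^{kt}n_ju_{i_j}$ of the following form: $a$ is an average of $t$ elements of $S\cup\{y\}$ with repetitions allowed, $s\in\mathcal S$, and the $n_j$ are nonnegative integers with sum at most $72t$.
5. Return a cheapest $k$-tuple from $\mathcal L$.

---

Powers of two may have negative exponents. The probabilities $\pi_i$ sum to at most one, because $\nu_i\le2\|y_i-a_i\|$. For $z=1$, costs are rounded up to rationals with relative error at most $\epsilon$. All other computations are rational.

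**Theorem 3.** *For $z\in\{1,2\}$, every $k\ge2$ and every $\epsilon\in(0,1)$, a solution of (1) with cost at most $(1+\epsilon)\mathrm{OPT}_z$ can be found with probability at least $2/3$ in time $k^{O(k/\epsilon)}\langle Y\rangle^{O(1)}$. The implied constants are universal.*

The proof is given in Part II of the appendix.

## Appendix, Part I: Hardness Proofs

**Proof of Claim 1:** We use the incidence vectors of [8], [17], after enlarging the graph so that unbalanced cuts have little advantage.

Let $\mathcal H$ be the disjoint union of two copies of $\mathcal G$ and $q=\lceil n/\delta\rceil$ copies of the complete bipartite graph $K_{\Delta,\Delta}$. It has $P=2n+2\Delta q$ vertices, so $P\ge2\Delta n/\delta$ and $P=O(n)$. Orient its edges arbitrarily. Associate with each vertex the vector, indexed by edges, that has entry $1$ on outgoing edges, $-1$ on incoming edges, and $0$ elsewhere. These vectors form $X$ and have norm at most $\sqrt\Delta$.

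The sum of the vectors of a vertex set has squared norm equal to the number of edges leaving that set. The trivial partition therefore has gain zero. A partition with parts of sizes $p\le P/2$ and $P-p$ that cuts $e$ edges has gain

$$\frac{Pe}{p(P-p)}.$$

The maximum cut of $\mathcal H$ has size $\mu=2\,\mathrm{mc}+\Delta^2q$. It is attained by a bisection, because the two copies of $\mathcal G$ can be cut in opposite ways. Write $\mu=(1-a)\Delta P/2$, so that

$$a=\frac{2\Delta n-4\,\mathrm{mc}}{\Delta P}\in\Big[0,\frac{2n}P\Big].$$

The bisection gives $\Gamma(X)\ge4\mu/P=2\Delta(1-a)$.

For an upper bound, put $p_0=\mu/\Delta\le P/2$. Use $e\le\Delta p$ when $p\le p_0$, and $e\le\mu$ when $p\ge p_0$. In both cases the gain is at most

$$\frac{P\Delta}{P-p_0}=\frac{2\Delta}{1+a}\le2\Delta(1-a)+2\Delta a^2.$$

Since $2\Delta a^2\le8\Delta n^2/P^2\le4\delta n/P$, we obtain

$$0\le\Gamma(X)-\Big(2\Delta-\frac{4\Delta n-8\,\mathrm{mc}}P\Big)\le\frac{4\delta n}P.$$

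Thus (4) holds with $\tau=2\Delta-(4\Delta n-8K)/P$ and $g=4\delta n/P$. Moreover, $\tau\le2\Delta$ and $g=\Omega(1)$, which gives (3). ∎

**Proof of Claim 2:** We group the vertices into blocks of $\Theta(\log k)$, and let the cluster chosen for a block specify the sides of all its vertices. Grouping variables in this way is familiar from superexponential lower bounds [24], and edge vectors of the form $e_j+e_{j'}$ were used for $k$-means in [6]. Unless marked with a subscript $k$, all implied constants are absolute.

*Construction.* Put

$$b=\Big\lfloor\frac{\log k}8\Big\rfloor,\qquad \ell=2^b,\qquad k_1=\Big\lfloor\frac k{\Delta+1}\Big\rfloor.$$

For $k_0$ large enough, $b\ge1$ and $\ell\le k_1$. Color $\mathcal G$ properly with $\Delta+1$ colors. Give the colors pairwise disjoint *palettes* in $[k]=\{1,\dots,k\}$, each of size $k_1$.

Split each color class into as few blocks of at most $b$ vertices as possible. The number $J$ of blocks satisfies $n/b\le J\le2n/b$. Let $j(v)$ be the block of vertex $v$. Number the vertices within each block, so that a word $\alpha\in\{0,1\}^b$ assigns a side $\alpha_v$ to each vertex $v$ of that block. Independently for each block $j$, choose a uniformly random injection $\phi_j$ from $\{0,1\}^b$ into the palette of its color.

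Define

$$\lambda=\Big\lceil\frac{8\Delta^2}\delta\Big\rceil,\qquad B=\lambda b,\qquad Q=JB+2|E|,\qquad \Lambda=\frac{48\lambda}\delta,\qquad A=\Big\lceil\frac{\Lambda Q}{k_1}\Big\rceil.$$

Then $\lambda n\le Q\le3\lambda n$ and $A=\Theta(n/k)$. We create three kinds of items. Each item has a vector $u\in\{0,1\}^J$ and a list $L\subseteq[k]$.

- For each block $j$, there are $B$ *block items* with $u=e_j$ and $L=\phi_j(\{0,1\}^b)$.
- For each edge $vv'$ and each $\beta\in\{0,1\}$, there is one *edge item* with $u=e_{j(v)}+e_{j(v')}$ and
$$L=\{\phi_{j(v)}(\alpha):\alpha_v=\beta\}\cup\{\phi_{j(v')}(\alpha):\alpha_{v'}=\beta\}.$$
The two parts of this list lie in different palettes.
- For each $r\in[k]$, there are $A$ *anchors* with $u=0$ and $L=\{r\}$.

There are $Q$ non-anchor items and $P=Q+kA=O(n)$ items in all. Every list has at most $\ell$ elements. Choose a power of two $\rho$ with

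$$8B/A\le\rho^2\le32B/A.$$

The point representing an item is $x=(u,\rho\mathbf 1_L)\in\mathbb Q^{J+k}$. For large $n$, its squared norm is at most $2+\ell\rho^2\le3$. Finally, put

$$V_1=JB^2+2B(|E|+K),\qquad \tau=\rho^2P+\frac{V_1-\delta Bn/4}A,\qquad g=\frac{\delta Bn}{2A}.$$

We have $V_1\le2BQ\le6\lambda Bn$. Hence $g=\Theta(k\log k)$ and $\tau=O(g)$, which proves (3).

*Two preliminary bounds.* Each block is involved in at most $B+2\Delta b\le2B$ items, and each item involves at most two blocks. For every item $x$, this gives

$$\sum_{x'}\langle u_x,u_{x'}\rangle\le4B. \tag{6}$$

Next fix distinct $r,r'\in[k]$ and a non-anchor item. Each of $r,r'$ can enter the list of this item through at most one injection, which is determined by its palette. Whether these injections are the same or different, the list contains both with probability at most $(\ell/k_1)^2$. Changing one injection changes at most $2B$ lists. By the bounded differences inequality and a union bound, the following holds with probability $1-e^{-\Omega_k(n)}$:

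$$\text{any two distinct elements of }[k]\text{ lie together in the lists of at most }\kappa=2Q(\ell/k_1)^2\text{ items}. \tag{7}$$

*Yes instances.* Fix a maximum cut, and let $\alpha^j$ be a word describing it on block $j$. We form clusters indexed by $[k]$.

- Put each anchor in the cluster named by its list.
- Put the block items of $j$ in cluster $\phi_j(\alpha^j)$.
- If an edge item with bit $\beta$ has an endpoint $v$ on side $\beta$, put it with the block items of one such $j(v)$. There are exactly $|E|+\mathrm{mc}$ such items.
- For any other edge item, choose an endpoint $v$ and a word $\alpha$ with $\alpha_v=\beta$, and put it in cluster $\phi_{j(v)}(\alpha)$.

All choices of endpoints and words are made independently of the injections. A non-anchor item then enters a given cluster with probability at most $1/k_1$. By bounded differences again, with probability $1-e^{-\Omega_k(n)}$ every cluster has size at most $A+2Q/k_1\le A(1+2/\Lambda)$.

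Every item in cluster $r$ has $r$ in its list. Hence the last $k$ coordinates contribute at least $\rho^2P$ to the gain. If the third rule places $q_j$ edge items with block $j$, then the first $J$ coordinates contribute at least

$$\frac{\sum_j(B+q_j)^2}{A(1+2/\Lambda)}\ge\frac{V_1(1-2/\Lambda)}A\ge\frac{V_1-\delta Bn/4}A.$$

Therefore $\Gamma(X)\ge\tau$.

*No instances.* Assume (7), and consider any partition into at most $k$ nonempty clusters. Give each cluster a *label*: an element of $[k]$ that occurs in the largest number of its lists. Different clusters may have the same label. Items inherit the label of their cluster. An item is *well placed* if its list contains its label, and *misplaced* otherwise. Let $Z$ be the number of misplaced items.

We first bound the gain from the last $k$ coordinates. For a cluster $C$, let $f$ be the average of $\mathbf 1_L$ over its items. Then $\|f\|_1\le\ell$, and $|C|\,\|f\|_\infty$ is the number of well placed items in $C$. By the Cauchy–Schwarz inequality and (7),

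$$\|f\|^4=\Big(\frac1{|C|}\sum_{x\in C}\langle\mathbf 1_{L_x},f\rangle\Big)^2\le\frac1{|C|}\sum_{x\in C}\langle\mathbf 1_{L_x},f\rangle^2\le\|f\|_\infty\|f\|^2+\frac{\kappa\ell^2}{|C|}.$$

In the last step, the diagonal terms sum to $\sum_rf_r^3$, and (7) bounds the others. It follows that $\|f\|^2\le\|f\|_\infty+\ell\sqrt{\kappa/|C|}$. The contribution of $C$ is $\rho^2|C|\,\|f\|^2$, so these coordinates contribute in total at most

$$\rho^2\big(P-Z+\ell\sqrt{\kappa kP}\big). \tag{8}$$

For the first $J$ coordinates, let $U_C=\sum_{x\in C}u_x$, and let $a_C\le\min(A,|C|)$ be the number of well placed anchors in $C$. By (6), $\|U_C\|^2\le4B|C|$. Thus

$$\frac{\|U_C\|^2}{|C|}=\frac{\|U_C\|^2}A+\frac{\|U_C\|^2}{|C|}\cdot\frac{A-|C|}A\le\frac{\|U_C\|^2+4B(A-a_C)}A.$$

There are at most $k$ clusters, so $\sum_C(A-a_C)$ is at most the number of misplaced anchors.

Now expand $\sum_C\|U_C\|^2$ into inner products. By (6), deleting a misplaced non-anchor item lowers this sum by at most $8B$. Merging clusters with the same label cannot lower it, since all inner products are nonnegative. Consequently,

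$$\sum_C\frac{\|U_C\|^2}{|C|}\le\frac{V_0+8BZ}A\le\frac{V_0}A+\rho^2Z,\qquad V_0=\sum_{j,r}(o_{jr}+q_{jr})^2. \tag{9}$$

Here $o_{jr}$ and $q_{jr}$ count, respectively, the well placed block items and edge items that have label $r$ and involve block $j$.

We decode a cut from these counts. For each block $j$, choose a word $\alpha^j$ maximizing $q_{j,\phi_j(\alpha)}$, and call the maximum $q_j$. Since $o_{jr}=0$ outside the image of $\phi_j$,

$$\sum_r(o_{jr}+q_{jr})^2\le B^2+2Bq_j+(2\Delta b)^2.$$

The words $\alpha^j$ define a cut of $\mathcal G$. Suppose an edge item with bit $\beta$ is counted in $q_j$. Its list contains $\phi_j(\alpha^j)$, so its endpoint in block $j$ lies on side $\beta$. It is not also counted for its other block, whose palette is different. Therefore $\sum_jq_j\le|E|+\mathrm{mc}$. Using $\mathrm{mc}\le K-\delta n$ and $4\Delta^2b^2J\le8\Delta^2bn\le\delta Bn$, we get

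$$V_0\le V_1-\delta Bn. \tag{10}$$

Finally, $\ell\le k^{1/8}$ gives

$$\rho^2\ell\sqrt{\kappa kP}\le\frac{32B}A\cdot\frac{\ell^2\sqrt{2QkP}}{k_1}=O(k^{-1/4})\,\frac{Bn}A.$$

This is at most $\delta Bn/(4A)$ once $k_0$ is a sufficiently large absolute constant. Add (8) and (9), so that the terms in $Z$ cancel, and apply (10). The result is

$$\Gamma(X)\le\rho^2P+\frac{V_1-3\delta Bn/4}A=\tau-g.\qquad∎$$

**Proof of Claim 3:** For $u\ge-1$, we have $1+u/2-\sqrt{1+u}=(\sqrt{1+u}-1)^2/2\in[0,u^2/2]$. Hence, for $h\ge-M^2$,

$$M+\frac h{2M}-\frac{h^2}{2M^3}\le\sqrt{M^2+h}\le M+\frac h{2M}. \tag{11}$$

The distance from $\hat x_{it}$ to $(c,0)$ is $\sqrt{M^2+h_i(c)}$. Take optimal $k$-means centers for $X$ and extend them by zeros. Then (2) and (11) give $\mathrm{OPT}_1(\hat X)\le T\big(PM-\Gamma(X)/(2M)\big)$, which is the first inequality in (5).

For the second, we may take optimal median centers $\hat c_1,\dots,\hat c_k$ in the convex hull of $\hat X$, since projection onto the hull increases no distance to a data point. Write $\hat c_j=\sum_{i,t}\mu^j_{it}\hat x_{it}$ as a convex combination, and let $c_j$ be its part in the original coordinates. Then $\|c_j\|\le R$.

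Keep only the original coordinates and the block of $(i,t)$. By the triangle inequality,

$$\|\hat x_{it}-\hat c_j\|\ge\big\|\big(x_i-c_j,\,(1-\mu^j_{it})p_i\big)\big\|\ge\sqrt{M^2+h_i(c_j)}-\mu^j_{it}M.$$

Since $|h_i(c_j)|\le3R\|c_j\|$, inequality (11) yields

$$\sqrt{M^2+h_i(c_j)}\ge M+\frac{(1-\gamma)\|c_j\|^2-2\langle x_i,c_j\rangle}{2M}=M+\frac{h_i\big((1-\gamma)c_j\big)}{2M(1-\gamma)}.$$

Take the minimum over $j$ and sum over $(i,t)$. Apply (2) to the centers $(1-\gamma)c_j$, and use $\sum_{i,t,j}\mu^j_{it}=k$. We obtain

$$\mathrm{OPT}_1(\hat X)\ge TPM-\frac{T\,\Gamma(X)}{2M(1-\gamma)}-kM,$$

which is the second inequality in (5). ∎

## Appendix, Part II: Analysis of the Algorithm

In this part, costs are measured on the coreset, and $\mathrm{OPT}$ denotes its optimum. Replacing each optimal center by the nearest point of its cluster at most doubles each distance. Hence $\mathrm{OPT}\le D\le4\,\mathrm{OPT}$, including the rounding when $z=1$.

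**Claim 4:** Let $C$ be a nonempty cluster of an optimal solution, let $f_C$ be its cost, and put $H=f_C+2D/k$. There is a coreset point $y$ for which each pass of Step 4 adds to $\mathcal L$, with probability at least $1/2$, a center whose cost on $C$ is at most $f_C+163\epsilon H$.

**Proof of Claim 4:** All sums over $i$ run over $C$. Put $F=f_C+\epsilon D/k\le H$ and $\Omega=\sum_i\omega_i$.

*A quadratic upper bound.* We first find weights $w_i>0$, with sum $W$ and weighted mean $c_0=\sum_iw_iy_i/W$, such that

$$\sum_i\omega_i\|y_i-c\|^z\le F+W\|c-c_0\|^2\quad\text{for all }c,\qquad w_i\|y_i-c_0\|^{2-z}\le\omega_i. \tag{12}$$

For $z=2$, take $w_i=\omega_i$. For $z=1$, put $\sigma=\epsilon D/(k\Omega)$, and let $c_0$ minimize $\sum_i\omega_i\sqrt{\|y_i-c\|^2+\sigma^2}$. Define

$$r_i=\sqrt{\|y_i-c_0\|^2+\sigma^2},\qquad w_i=\omega_i/r_i.$$

Then $\sum_i\omega_ir_i\le f_C+\sigma\Omega=F$. The first-order condition says that $c_0$ is the weighted mean. By concavity of the square root,

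$$\|y_i-c\|\le r_i+\frac{\|y_i-c\|^2-\|y_i-c_0\|^2}{2r_i}.$$

Multiplying by $\omega_i$ and summing proves the first part of (12). The second follows from $\|y_i-c_0\|\le r_i$. For either value of $z$, (12) implies

$$\sum_iw_i\|y_i-c_0\|^2\le\sum_i\omega_i\|y_i-c_0\|^z\le H. \tag{13}$$

*The scale.* Let $s$ be the power of two with $s\le\sqrt{H/W}/t<2s$. We check that $s\in\mathcal S$. Let $\omega$ be the largest weight in $C$. Then $\omega\le\Omega\le m\omega$ and $D/k\le H\le2D$. For $z=2$, we have $W=\Omega$. For $z=1$, the Cauchy–Schwarz inequality and $r_i\ge\sigma$ give

$$\frac{\omega^2}{2D}\le\frac{\Omega^2}F\le W\le\frac\Omega\sigma\le\frac{ktm^2\omega^2}D.$$

In both cases, $\sqrt{H/W}/t$ lies between $(D/\omega)^{1/z}/(kmt^2)$ and $2(D/\omega)^{1/z}$. Hence $s\in\mathcal S$.

*The known centers.* Let $y$ be the point of $C$ nearest to $c_0$. For $i\in C$, we have $\|y_i-a_i\|\le\|y_i-y\|\le2\|y_i-c_0\|$. Therefore

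$$\nu_i\le4\|y_i-c_0\|,\qquad \|a_i-c_0\|\le3\|y_i-c_0\|. \tag{14}$$

Write $c_0=\bar a+\bar v$, where $\bar a=\sum_iw_ia_i/W$ and $\bar v=\sum_iw_i\nu_iu_i/W$. Let $a$ be the average of $t$ independent draws of $a_i$, chosen with probabilities $w_i/W$. By (13) and (14),

$$W\,\mathbb E\|a-\bar a\|^2\le\frac1t\sum_iw_i\|a_i-c_0\|^2\le\frac{9H}t.$$

So one of the averages $a$ enumerated in Step 4 satisfies $W\|a-\bar a\|^2\le9H/t$.

*The residuals.* We use only the first $q=\lceil tD/H\rceil\le kt$ samples. By (13) and (14), a sample lies in $C$ with probability $\pi=\sum_i\pi_i\le\min(1,4H/D)$. Thus $q\pi\le4t+1\le5t$.

For $j\le q$, define

$$\theta_j=\begin{cases}\dfrac{w_i\nu_i}{qW\pi_i}&\text{if }i_j=i\in C,\\[2mm]0&\text{otherwise.}\end{cases}$$

Then $\mathbb E\sum_j\theta_ju_{i_j}=\bar v$. By (12) and (14), $w_i\nu_i^{2-z}\le4\omega_i$ whenever $\nu_i>0$. Consequently,

$$\sum_j\mathbb E\theta_j^2=\frac{4D}{qW^2}\sum_{i:\,\nu_i>0}w_i\,\frac{w_i\nu_i^{2-z}}{\omega_i}\le\frac{16D}{qW}\le\frac{16H}{tW}.$$

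Round each $\theta_j/s$ independently and without bias to an adjacent integer $n_j$, leaving integers unchanged. Put $n_j=0$ for $j>q$, and let $v=s\sum_jn_ju_{i_j}$. Its summands are independent and $\mathbb Ev=\bar v$. Since $\|u_i\|\le1$,

$$W\,\mathbb E\|v-\bar v\|^2\le W\Big(\sum_j\mathbb E\theta_j^2+\frac{s^2q\pi}4\Big)\le\frac{18H}t.$$

By the Cauchy–Schwarz inequality, we also have

$$\mathbb E\sum_jn_j=\frac1s\sum_j\mathbb E\theta_j\le\frac1s\Big(q\pi\sum_j\mathbb E\theta_j^2\Big)^{1/2}\le\frac{\sqrt{80H/W}}s\le18t.$$

By Markov's inequality, with probability at least $1/2$ both $W\|v-\bar v\|^2\le72H/t$ and $\sum_jn_j\le72t$ hold. The algorithm enumerates all such integer vectors, so in this event $a+v\in\mathcal L$. By (12), the cost of $a+v$ on $C$ is at most

$$F+2\Big(\frac{9H}t+\frac{72H}t\Big)\le f_C+163\epsilon H.\qquad∎$$

**Proof of Theorem 3:** For a given optimal cluster, all passes with the point $y$ of Claim 4 fail with probability at most $1/(10k)$. Hence, with probability at least $0.8$, the coreset is valid and $\mathcal L$ contains a $k$-tuple of cost at most

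$$\mathrm{OPT}+163\epsilon(\mathrm{OPT}+2D)=(1+O(\epsilon))\,\mathrm{OPT}.$$

Evaluating costs approximately and returning to the original points lose another factor $1+O(\epsilon)$. Dividing $\epsilon$ by a constant gives the stated guarantee.

For the running time, note that $m=(kt)^{O(1)}\le k^{O(t)}$ and $|\mathcal S|=O(m\log(kmt))$. In one pass, there are at most $(k+1)^t$ averages $a$. The number of integer vectors $(n_j)$ is

$$\binom{kt+72t}{72t}\le\Big(\frac{e(k+72)}{72}\Big)^{72t}=k^{O(t)}.$$

Thus $|\mathcal L|=k^{O(t)}$, and Steps 2 and 5 examine $k^{O(kt)}$ tuples. Each is evaluated in time polynomial in $\langle Y\rangle$, $k$ and $t$. ∎
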